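# Bridges Govern the Convergence of Maximum Consensus with Random Coupling Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum consensus can be run over encrypted pairwise interactions in which state differences are multiplied by secret random weights. Ruan, Gao, and Wang proposed such a rule and showed that it converges. We ask how its speed depends on the network. We consider a fixed connected undirected graph, exact arithmetic, and non-constant i.i.d. weights in a compact subinterval of $(0,1)$. The answer is governed by the number $b$ of bridges (cut edges) that separate a node from the holders of the maximum. If $b\ge1$, the node converges at exactly the rate of a single link, and its centered and scaled log-error converges in law to the largest eigenvalue of a $b\times b$ matrix from the Gaussian unitary ensemble. If $b=0$, the node converges at a strictly higher rate. Among bridgeless networks of $N$ nodes the ring gains least, and its gain is $e^{-\Theta(N)}$. As a consequence, a curious node can asymptotically recover $b$ from its own states. On a tree with a unique holder, this is its distance to the holder.

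## I. Introduction

Maximum consensus is a basic tool of distributed systems, with uses in leader election, synchronization, and monitoring. In the conventional algorithm a node copies the largest state in its neighborhood, so neighbors must show each other their states. To avoid this, Ruan, Gao, and Wang [1, Sec. VI-B] designed a rule in which a node sees only state differences multiplied by secret random weights, and moves by the largest of these products. They established convergence, but their rate analysis covers only average consensus. This leaves a natural question: *what do the secret weights do to the speed of maximum consensus, and which features of the network decide it?*

Existing analyses of randomized maximum consensus concern other mechanisms. Random activation is treated in [2]. For random link failures, [3] computes the distribution of the convergence time on trees and bounds it on other graphs through a spanning tree. In both models a successful transmission copies a state exactly, so convergence takes finitely many steps. Additive noise leads to a max-plus linear system whose growth rate is bounded in [4], but the rule of [1] is not max-plus linear. The general theory of random monotone homogeneous maps gives the existence of a rate [5] and, under a memory-loss condition, Gaussian fluctuations [6]. It does not say how the rate depends on the graph.

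The closest results concern a line whose initial states are ordered. There the rule is linear, and for Beta-distributed weights it is the polymer recursion solved by Barraquand and Corwin [7]. The related model of queues in series [8] is known to be described by the Gaussian unitary ensemble (GUE) [9], [10]. These analyses use the fact that information flows in a fixed direction. In a network with cycles the direction depends on the current states.

In this paper we treat every connected undirected network, under i.i.d. weights and exact arithmetic. The main contributions are:

1. A network beats the single-link rate if and only if it has no bridge, once the holders of the maximum are merged into one node (Theorems 2 and 3).
2. The ring has the smallest rate among bridgeless networks of a given size, and its gain is bounded above and below by decaying exponentials in its length (Theorems 1 and 2).
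3. Behind $b\ge1$ bridges, the log-error at step $k$ is determined up to $O(\ln k)$ by the weights on those bridges. Its limit law is that of the top eigenvalue of a $b\times b$ GUE matrix, whatever lies between the bridges (Theorem 3).
4. A node can asymptotically infer $b$ from its own trajectory (Theorem 4). Yu *et al.* [11] show that the holder is exposed to an adversary who reads all traffic in plaintext. Our observer taps no link.

Sec. II gives the model, and Sec. III develops comparison tools. Bridgeless networks are analyzed in Sec. IV and general networks in Sec. V. Privacy is discussed in Sec. VI, and Sec. VII concludes.

## II. Background

### A. Maximum Consensus with Random Weights

Let $N_i$ be the set of neighbors of node $i$. The update rule of [1] is
$$x_i[k+1]=x_i[k]+\max_{j\in N_i\cup\{i\}}a^{(k)}_{j\to i}\,(x_j[k]-x_i[k]),\tag{1}$$
where the term $j=i$ is zero.

**Assumption 1.** The graph is finite, undirected, and connected. The initial states are deterministic and not all equal, and arithmetic is exact. The weights are independent over steps and directed edges, with a common non-constant distribution on $[\underline a,\bar a]\subset(0,1)$.

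We take $\bar a$ to be the top of the support and write
$$\xi=-\ln(1-a),\quad \mu=\mathbb E\xi,\quad \sigma^2=\operatorname{Var}\xi,\quad \beta=-\ln(1-\bar a).$$
Thus $0<\xi\le\beta$ and $0<\sigma\le\beta/2$. The *walk* of a directed edge $e$ is $W_e[k]=\sum_{t<k}(\xi_e^{(t)}-\mu)$.

Let $\alpha=\max_i x_i[0]$ and $\delta_i[k]=\alpha-x_i[k]$. The holders of $\alpha$ never move, so we merge them into one *root* $r$, deleting loops and keeping parallel edges with their own weights. From now on $G$ is this rooted graph and $N$ is its number of nodes. A *bridge* is an edge whose removal disconnects $G$, and $b_i$ is the number of bridges separating $i$ from $r$. The ring on $N$ nodes is $C_N$, with $C_2$ a double edge.

On a single link, $\ln\delta_i[k]=\ln\delta_i[0]-\mu k-W_e[k]$. We therefore call $\mu$ the *single-link rate*.

### B. Probabilistic Tools

Besides textbook limit theorems and maximal inequalities, we use four facts.

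- **(F1)** If a function of $T$ independent inputs changes by at most $c$ when one input changes, its variance is at most $Tc^2/4$ [12, Cor. 3.2].
- **(F2)** A random walk started at zero, with step mean $-m<0$ and step variance $v$, has expected supremum at most $v/(2m)$ [13].
- **(F3)** If $X_0,X_1,\dots$ are bounded and i.i.d. with positive mean, then $\min_{p\le n}\sum_{q=p}^{n-1}X_q\ge-O(\ln n)$ almost surely (a.s.). Indeed, Hoeffding's inequality bounds the probability that a given sum is below $-x$ by $e^{-cx}$, and the Borel–Cantelli lemma applies.
- **(F4)** Let $\Lambda_b$ be the largest eigenvalue of a $b\times b$ random Hermitian matrix with density proportional to $e^{-\operatorname{tr}X^2/2}$. For independent standard Brownian motions $\mathcal B_m$, it is shown in [9], [10] that
$$\max_{0=t_0\le\dots\le t_b=1}\sum_{m=1}^b\big(\mathcal B_m(t_m)-\mathcal B_m(t_{m-1})\big)\overset{d}{=}\Lambda_b.$$

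In a.s. statements, $O(\ln k)$ is bounded by a finite random constant times $\ln(k+2)$.

## III. Comparison Framework

For $i\ne r$, rule (1) reads
$$\delta_i[k+1]=\min\Big\{\delta_i[k],\ \min_{e=(j\to i)}\big((1-a_e^{(k)})\delta_i[k]+a_e^{(k)}\delta_j[k]\big)\Big\}.\tag{2}$$
Put $y_i=-\ln\delta_i$, with $y_r=+\infty$, and $z_i[k]=y_i[k]-\mu k$. Then
$$y_i[k+1]=\max\Big\{y_i[k],\ \max_{e=(j\to i)}g(\xi_e^{(k)};y_i[k],y_j[k])\Big\},$$
where $g(\xi;u,v)=-\ln\big(e^{-\xi-u}+(1-e^{-\xi})e^{-v}\big)$. Since also $g=u+\xi-\ln(1+(e^\xi-1)e^{u-v})$, we have
$$u+\xi-e^{\beta+u-v}\le g(\xi;u,v)\le\min\{u+\xi,\ \max(u,v)\}.\tag{3}$$
In particular, $0\le y_i[k+1]-y_i[k]\le\beta$.

We also use auxiliary systems in which some nodes are *pinned at $h$*, meaning $z[k]=h$ for all $k$. The function $g$ increases in $u$ and $v$, and $g(\xi;u+h,v+h)=g(\xi;u,v)+h$. This gives the following *comparison principle* for fixed weights:

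- Raising initial values, raising boundary values, adding edges, or merging nodes into the root cannot lower any $y_i[k]$.
- Shifting all initial and boundary values by a constant shifts the solution by that constant.

**Lemma 1.** Let the initial and boundary values be deterministic. Let $F$ be a function of the trajectory over $T$ steps that is $c$-Lipschitz in the maximum norm of $y$. Then $\operatorname{Var}F\le c^2\beta^2T/4$. If $\mathbb P(F\le m)\ge1/2$, then $\mathbb EF\le m+c\beta\sqrt T/2$.

*Proof:* Changing all weights of one step changes the next state by at most $\beta$. By comparison, the same holds for later states. Now use (F1) and the fact that mean and median differ by at most one standard deviation. ∎

Start the non-root nodes from $y=0$ at time $s$, and let $\underline y_G(s,t)$ and $\bar y_G(s,t)$ be their minimum and maximum at time $t$. By comparison, the first is superadditive and the second is subadditive. As in [5], the subadditive ergodic theorem yields a deterministic *rate*
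$$\lambda(G)=\lim_{k\to\infty}-\frac1k\ln\max_i\delta_i[k]\quad\text{a.s.},$$
which does not depend on the positive initial errors. For every $T\ge1$,
$$\frac{\mathbb E\,\underline y_G(0,T)}T\le\lambda(G)\le\frac{\mathbb E\,\bar y_G(0,T)}T,\tag{4}$$
and the left side tends to $\lambda(G)$ as $T\to\infty$.

For a node set $S$, write $\delta_S=\max_{i\in S}\delta_i$ and $y_S=\min_{i\in S}y_i$. The next lemma says that a fast subnetwork keeps up with the nodes that feed it.

**Lemma 2.** Let $S$ and $U$ be disjoint nonempty node sets with $r\notin U$ and $S\ne\{r\}$. Let $G'$ be the subgraph induced on $S\cup U$ with $S$ merged into a root, and suppose it is connected. If $0\le\theta<\lambda(G')$, then a.s.
$$y_U[k]\ge\min_{0\le t\le k}\{y_S[t]+\theta(k-t)\}-O(\ln k).$$

*Proof:* Choose $T$ so that the i.i.d. variables $X_p=\underline y_{G'}(pT,(p+1)T)$ have mean above $\theta T$. After time $pT$, the errors in $S$ never exceed $\delta_S[pT]$. Rule (2) is monotone and commutes with increasing affine maps of $\delta$, so
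$$\delta_U[(p+1)T]\le\delta_S[pT]+e^{-X_p}\delta_U[pT].$$
Iterating and applying (F3) to $X_p-\theta T$ gives
$$\delta_U[nT]\le e^{O(\ln n)}\Big(\delta_U[0]e^{-\theta nT}+\sum_{p<n}\delta_S[pT]e^{-\theta(n-p)T}\Big).$$
The first term is a constant multiple of the term $p=0$. Bounding the sum by $n$ times its largest term proves the claim for $k=nT$. Monotonicity of $y_U$ in time covers the other $k$. ∎

## IV. Theoretical Analysis of Convergence on Bridgeless Networks

On a ring the root feeds two nodes through independent walks. Over $T$ steps, the better walk gains an amount of order $\sqrt T$. The rate improves if the whole ring can follow the better end with a smaller lag. We first show that this happens on a time scale exponential in the length of the ring, and then that an exponential scale is necessary. A related effect, in which pushing the last particle speeds up a whole group, is familiar from the Atlas model [14].

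### A. Lower Bound for Rings

Let $\gamma=\beta+1+16\sigma$.

**Lemma 3.** There is an integer $J\ge2$, depending only on the weight distribution, with the following property. For $n\ge1$ put $T=J^n$. On the path $0,1,\dots,n+1$, pin both ends at $h=\gamma\sqrt T$ and start the other nodes from $z=0$. Then $F_n=\min_{1\le i\le n}z_i[T]$ satisfies $\mathbb EF_n\ge\sigma\sqrt T/8$.

*Proof:* We use induction on $n$. The requirements on $J$ below do not depend on $n$. Let $W$ be the walk of the edge $0\to1$.

*Step 1: node 1 follows $W$.* Put $\rho=(\max_{k\le T}W[k]+\beta+\ln T-h)_+$ and $w[k]=W[k]-\rho-k/T$. Then $w[0]\le0$ and $w[k]\le h-\beta-\ln T$. If $z_1[k]\ge w[k]$, then (3) gives
$$z_1[k+1]\ge g(\xi^{(k)}_{0\to1};w[k],h)-\mu\ge w[k]+\xi^{(k)}_{0\to1}-\mu-1/T=w[k+1].$$
Hence both $z_1[k]$ and $h$ are at least $f[k]:=W[k]-\rho-1$ for $k\le T$.

We have $\rho\le(\max_{k\le T}W[k]-16\sigma\sqrt T)_+$. The bound $(u-x)_+\le u^2/(4x)$ and Doob's inequality give $\mathbb E\rho\le\sigma\sqrt T/16$.

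*Step 2: the other nodes follow node 1.* Let $L=(f[T]-F_n)_+$. We claim that $\mathbb EL\le\sigma\sqrt T/16$. For $n=1$ we have $L=0$.

For $n\ge2$, put $\tau=T/J$ and $h'=\gamma\sqrt\tau$. For the block $[p\tau,(p+1)\tau]$, $0\le p<J$, define:

- $D_p$, the increment of $W$ over the block;
- $\omega_p$, the maximum of $|W[k]-W[p\tau]|$ in the block;
- $X_p$, the copy of $F_{n-1}$ computed on nodes $2,\dots,n$ from the weights of the block.

Let $u_p=\min_{2\le i\le n}z_i[p\tau]$. Throughout the block, both outside neighbors of $\{2,\dots,n\}$ are at least $f[p\tau]-\omega_p$. Comparison gives
$$u_{p+1}\ge\min\{u_p,\ f[p\tau]-\omega_p-h'\}+X_p.$$
Iterating from $u_0=0\ge f[0]$, we obtain
$$L\le h'+\max_{p<J}\omega_p+\max_{0\le p\le J}\sum_{q=p}^{J-1}(D_q-X_q).$$

The variables $D_q-X_q$ are i.i.d. Their mean is at most $-\sigma\sqrt\tau/8$ by induction, and their variance is at most $\beta^2\tau$ by Lemma 1. Hoeffding's maximal inequality gives $\mathbb P(\omega_p>x)\le2e^{-2x^2/(\beta^2\tau)}$. Together with (F2), this yields
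$$\mathbb EL\le\Big(\gamma+C\beta\sqrt{\ln(2J)}+\frac{4\beta^2}\sigma\Big)\sqrt{\frac TJ}$$
for an absolute constant $C$. The claim holds for large $J$.

*Step 3: the better end wins.* Define $W'$, $\rho'$, and $L'$ in the same way from the other end. Both lower bounds hold for the same trajectory, so
$$F_n\ge\max\{W[T],W'[T]\}-\rho-\rho'-L-L'-1.$$
The two walks are independent, so the expected maximum is asymptotic to $\sigma\sqrt{T/\pi}$. Choose $J$ so large that, for all $T\ge J$, this expectation is at least $\sigma\sqrt T/2$ and $1\le\sigma\sqrt T/8$. Then $\mathbb EF_n\ge(\frac12-\frac38)\sigma\sqrt T$. ∎

### B. Upper Bound for Rings

Split a path at a node $o$ into two halves, both containing $o$. On either half, number the nodes $0,1,\dots,m$ from the outer end (a pinned node or the root) to $o$. For $1\le i\le m$, let $W_i$ be the walk of the edge $i-1\to i$ and let $Z_i=\max_{i\le l\le m}z_l$. Then $Z_1\ge Z_2\ge\dots\ge z_o$.

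By (3), an edge inside a node set cannot raise the maximum of $y$ over that set. The only edges entering $\{i,\dots,m\}$ are $i-1\to i$ and one edge into $o$. Therefore
$$Z_i[k+1]>z_o[k+1]\ \Longrightarrow\ Z_i[k+1]-Z_i[k]\le W_i[k+1]-W_i[k].\tag{5}$$

We use (5) to show that the middle of a long path falls exponentially far behind its ends. For positive integers $T_0$ and $d$, put
$$T_j=400^jT_0,\qquad m_j=T_0+jd,\qquad B_j=400\beta\sqrt{T_j}.$$
Let $P_j$ be the path with $2m_j$ edges and midpoint $o$, with both ends pinned at $0$. Start it from $z=0$ at time $s$, and define
$$A_j(s)=\max\{z_o[k]:s+T_j\le k\le s+2T_j\}.$$

**Lemma 4.** There are $T_0$ and $d$, depending only on the weight distribution, such that $\mathbb EA_j(s)\le-2B_j$ for all $j,s\ge0$.

*Proof:* The law of $A_j(s)$ does not depend on $s$. By the central limit theorem, we can choose $T_0$ and $p_0>0$ such that
$$\mathbb P\big(W_e[\tau]\le-101\cdot400\beta\sqrt\tau\big)\ge p_0\quad\text{for all }\tau\ge T_0.$$
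Enlarge $T_0$ so that $\mu T_0\ge2B_0$, and choose $d$ with $1600(1-p_0)^d\le0.1$.

*Step 1: the case $j=0$.* By (3) and induction on $k$, a node at distance $l$ from the nearer end has $y[k]\le\mu(k-l)_+$. Hence $A_0(0)\le-\mu T_0\le-2B_0$.

*Step 2: a likely event.* Suppose the claim holds for $j$, and write $\tau=T_j$ and $B=B_j$. Consider any longer path system in which the nodes within distance $m_j$ of $o$ are neither pinned nor the root. Let $H[k]$ be the maximum of $z$ over these nodes, and compute $A_j$ from the weights of the edges between them.

Given two designated walks, let $\mathcal E_j$ be the event that, for all integers $0\le q<800$:

- $A_j(q\tau)\le-B$;
- on $[q\tau,(q+2)\tau]$, the maximum and minimum of each designated walk differ by at most $B/2$.

By Lemma 1 and Chebyshev's inequality, each condition of the first kind fails with probability at most $0.5/400^2$. By Kolmogorov's inequality, each walk violates a condition of the second kind with probability at most $8/400^2$. So $\mathbb P(\mathcal E_j)\ge0.9$.

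On $\mathcal E_j$, comparison with $P_j$ started at time $(\lfloor t/\tau\rfloor-1)\tau$ gives
$$z_o[t]\le\max_{(t-2\tau)_+\le t'<t}H[t']-B\qquad(\tau\le t\le800\tau).\tag{6}$$

*Step 3: from $j$ to $j+1$.* Apply Step 2 to $P_{j+1}$ started at time $0$. In this system $z\le0$ everywhere, and $H$ is the larger of the two values of $Z_d$. Designate the walk $W_d$ of each half.

We require in addition that, on each half and for each $q<800$, some $W_i$ with $i\le d$ has increment at most $-101B$ over $[q\tau,(q+1)\tau]$. By the choice of $d$, this and $\mathcal E_j$ hold together with probability at least $0.8$.

On that event, fix a half and a time $k\in[4\tau,800\tau]$. Put $s=(\lfloor k/\tau\rfloor-1)\tau$. There are two cases.

- Suppose $Z_d[t]=z_o[t]$ for some $t\in(s,k]$, and take the last such $t$. Then (5) gives $Z_d[k]\le z_o[t]+B/2$, and (6) applies to $z_o[t]$.
- Otherwise, the increment bound in (5) holds throughout $(s,k]$ for every $i\le d$. For a suitable $i$ we get $Z_d[s+\tau]\le Z_i[s+\tau]\le-101B$, and hence $Z_d[k]\le-100B$.

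Combining the cases,
$$H[k]\le\max\Big\{\max_{k-4\tau\le t<k}H[t]-\frac B2,\ -100B\Big\}.$$
Since $H\le0$, induction on $k$ gives $H[k]\le-\frac B2\lfloor k/(4\tau)\rfloor$ for $k\le800\tau$. Thus $A_{j+1}(0)\le-50B$ with probability at least $0.8$. By Lemma 1,
$$\mathbb EA_{j+1}(0)\le-50B+\tfrac12\beta\sqrt{800\tau}\le-40B=-2B_{j+1}.$$
This completes the induction. ∎

**Theorem 1.** Under Assumption 1, there are positive constants $c_1,\dots,c_4$, depending only on the weight distribution, such that for all $N\ge2$,
$$c_1e^{-c_2N}\le\lambda(C_N)-\mu\le c_3e^{-c_4N}.$$

*Proof:* Take $n=N-1$ in Lemma 3 and raise the pinned ends to $+\infty$. Comparison and (4) give $\lambda(C_N)\ge\mu+\frac\sigma8J^{-(N-1)/2}$.

For the upper bound, we may assume $N\ge2m_0+2$, because $\lambda\le\beta$ always. Let $n$ be the largest index with $N\ge2m_n+2$. View the ring as a path with the root at both ends, and choose $o$ with at least $m_n$ non-root nodes on each side. Start from $z=0$, and let $R[k]$ be the maximum of $z_i[t]$ over $i\ne r$ and $t\le k$.

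Fix $j\le n$, and put $\tau=T_j$ and $B=B_j$. Use Step 2 of Lemma 4 with the walks of the two root edges designated. On $\mathcal E_j$, let $s=q\tau$ with $1\le q<400$, let $k\in(s,s+\tau]$, and consider either half.

- If $Z_1>z_o$ throughout $(s,k]$, then (5) gives $Z_1[k]\le R[s]+B/2$.
- Otherwise, (5) and (6), applied from the last time of equality, give $Z_1[k]\le R[k-1]-B/2$.

By induction on $k$, we get $R[s+\tau]\le R[s]+B/2$. So $R[T_{j+1}]-R[T_j]\le200B_j$ with probability at least $0.9$. This difference is 2-Lipschitz, so its mean is at most $201B_j$ by Lemma 1. Summing over $j$,
$$\mathbb ER[T_{n+1}]\le\beta T_0+201\sum_{j\le n}B_j\le C\sqrt{T_{n+1}},$$
where $C$ depends only on the weight distribution. By (4), $\lambda(C_N)-\mu\le C\,20^{-n}$. Finally, $n=\lfloor(N/2-1-T_0)/d\rfloor$ grows linearly in $N$. ∎

### C. General Bridgeless Networks

**Theorem 2.** Let Assumption 1 hold.

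1. If every edge of $G$ lies on a cycle of length at most $\ell$, then $\lambda(G)\ge\lambda(C_\ell)>\mu$. In particular, $C_N$ minimizes the rate among bridgeless networks of $N$ nodes.
2. For complete graphs, $\lambda(K_N)\to\beta$ as $N\to\infty$. No network has a rate above $\beta$.

*Proof:* 1) Merging a neighbor of the root into the root turns $C_{n+1}$ into $C_n$, so $\lambda(C_n)$ is non-increasing in $n$.

Starting from $S=\{r\}$, we grow a set $S$ with $\liminf y_S[k]/k\ge\lambda(C_\ell)$ a.s. Take an edge leaving $S$, and follow a cycle of length at most $\ell$ through it until the first return to $S$. Let $U$ be the set of intermediate nodes. With $S$ merged into a root, the graph on $S\cup U$ contains a spanning ring of length at most $\ell$, so its rate is at least $\lambda(C_\ell)$.

The required bound for $S\cup U$ follows from comparison if $S=\{r\}$, and from Lemma 2 otherwise. Repeat until $S$ contains every node. In a bridgeless graph we may take $\ell=N$.

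2) Fix $0<a<\bar a$ and $T$, and let $p>0$ be the probability that a weight is at least $a$. Call a node *fast* if its edge from the root has weight at least $a$ in each of the first $T$ steps. With probability tending to one there are at least $p^TN/2$ fast nodes. Given this, except with probability $NT(1-p)^{p^TN/2}$, every other non-root node receives a weight of at least $a$ from some fast node in each of these steps.

Start from unit errors. Fast nodes have $\delta_i[k]\le(1-a)^k$, and by (2) the others satisfy $\delta_i[k+1]\le(1-a)\delta_i[k]+a(1-a)^k$. Since $\underline y\ge0$ always, (4) gives
$$\liminf_{N\to\infty}\lambda(K_N)\ge-\ln(1-a)-\frac1T\ln\Big(1+\frac{Ta}{1-a}\Big).$$
Let $T\to\infty$ and then $a\to\bar a$. The bound $\lambda\le\beta$ follows from (3). ∎

**Remark 1.** The first bound does not depend on the size of the network. For example, every rectangular grid with at least two rows and two columns has rate at least $\lambda(C_4)$. The gain can also be large. For uniform weights on $[0.01,0.99]$, we have $\mu\approx0.96$ and $\beta\approx4.61$.

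**Remark 2.** The dependence of the rate on the graph is created by the randomness. With a constant weight $a$ and unit initial errors, (2) is solved by $\delta_i[k]=\mathbb P(\mathrm{Bin}(k,a)<\operatorname{dist}(i,r))$. The rate is then $-\ln(1-a)$ on every graph.

## V. Extension to Networks with Bridges

Fix a node $i$ with $b=b_i\ge1$. List its bridges in order from the root as $e_m=(u_m\to v_m)$, directed away from the root. In this section and the next, $W_m$ is the walk of $e_m$. Define
$$\Gamma_m(s,k)=\min_{s=t_0\le\dots\le t_m=k}\ \sum_{l=1}^m\big(W_l[t_l]-W_l[t_{l-1}]\big).$$

**Theorem 3.** Under Assumption 1, let $i\ne r$ and $b=b_i$.

1. If $b=0$, then $\liminf_k-\frac1k\ln\delta_i[k]\ge\lambda(C_N)>\mu$ a.s.
2. If $b\ge1$, then a.s.
$$\ln\delta_i[k]=-\mu k-\Gamma_b(0,k)+O(\ln k).\tag{7}$$
Consequently $-\frac1k\ln\delta_i[k]\to\mu$ a.s., and
$$\frac{\ln\delta_i[k]+\mu k}{\sigma\sqrt k}\ \xrightarrow{d}\ \Lambda_b.\tag{8}$$

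In particular, $\lambda(G)=\mu$ if $G$ has a bridge, and $\lambda(G)>\mu$ otherwise.

*Proof:* Deleting all bridges of $G$ leaves bridgeless components. Part 1 follows by applying Theorem 2 and comparison to the component of the root. For part 2, let $V_m$ be the component of $v_m$. Then $u_1$ is in the component of the root, $u_m\in V_{m-1}$ for $m\ge2$, and $i\in V_b$.

*Upper bound on $z_i$.* Let $M_m$ be the maximum of $z$ over all nodes that $e_m$ separates from the root. Only $e_m$ enters this set, so by (3) the increments of $M_m$ are at most those of $W_m$. Also $M_m\le M_{m-1}$. Applying these two facts along any partition of $[0,k]$ gives
$$z_i[k]\le M_b[k]\le M_1[0]+\Gamma_b(0,k).$$

*Lower bound on $z_i$.* We prove by induction on $m$ that
$$z_j[k]\ge\Gamma_m(0,k)-O(\ln k)\quad\text{for all }j\in V_m.\tag{9}$$

We first cross the bridge. Write $u=u_m$ and $v=v_m$. From (2) and $\delta_u[k]\le e^\beta\delta_u[k+1]$,
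$$\delta_v[k+1]\le e^{-\xi^{(k)}_{e_m}}\delta_v[k]+e^\beta\delta_u[k+1].$$
Iterating and bounding the resulting sum by $k+1$ times its largest term gives
$$z_v[k]\ge W_m[k]+\min\Big\{z_v[0],\ \min_{1\le t\le k}(z_u[t]-W_m[t])\Big\}-\beta-\ln(k+1).$$
For $m=1$, either $u=r$ or part 1 shows that $z_u[t]-W_1[t]\to+\infty$. The minimum is then a.s. bounded below, which proves (9) for $v$. For $m\ge2$, (9) for $v$ follows from the induction hypothesis and the identity
$$\Gamma_m(0,k)=\min_{0\le t\le k}\{\Gamma_{m-1}(0,t)+W_m[k]-W_m[t]\}.$$

We next pass from $v$ to the other nodes $j\in V_m$, if there are any. By Theorem 2, the component $V_m$ rooted at $v$ has rate above $\mu+\epsilon$ for some $\epsilon>0$. Lemma 2 with $S=\{v\}$ gives
$$z_j[k]\ge\min_{0\le t\le k}\{\Gamma_m(0,t)+\epsilon(k-t)\}-O(\ln k).$$
On the other hand, extending the last interval of a partition and using (F3) gives, uniformly in $t\le k$,
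$$\Gamma_m(0,k)\le\Gamma_m(0,t)+W_m[k]-W_m[t]\le\Gamma_m(0,t)+\epsilon(k-t)+O(\ln k).$$
This proves (9), and hence (7).

The strong law of large numbers gives $\Gamma_b(0,k)=o(k)$ a.s. Donsker's theorem for the independent walks $-W_1,\dots,-W_b$, together with (F4), gives (8). ∎

**Remark 3.** Theorem 3 also gives the limit law of the convergence time. Let $k_i(\varepsilon)$ be the first step with $\delta_i\le\varepsilon$. Since $\delta_i$ is non-increasing, $k_i(\varepsilon)\le k$ if and only if $\delta_i[k]\le\varepsilon$. For $b_i\ge1$, (8) therefore yields
$$\frac{k_i(\varepsilon)-\mu^{-1}\ln(1/\varepsilon)}{\sigma\mu^{-3/2}\sqrt{\ln(1/\varepsilon)}}\ \xrightarrow{d}\ \Lambda_{b_i}\qquad(\varepsilon\to0).$$
The network enters only through $b_i$. Hop distance, degrees, and the sizes of the components do not affect this limit.

## VI. Analysis of Privacy

Let Eve, denoted $E$, be an honest-but-curious node that does not hold the maximum. She knows the weight distribution, because she samples from it. She also learns $\alpha$ as the limit of her own state. From her trajectory alone she can form
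$$\Theta_n=\frac1n\sum_{p=1}^n\frac{\ln(\alpha-x_E[2^p])+\mu2^p}{\sigma2^{p/2}}.$$
Averaging over geometrically spaced times is borrowed from proofs of the almost sure central limit theorem [15].

**Theorem 4.** Under Assumption 1, $\Theta_n\to-\infty$ a.s. if $b_E=0$, and $\Theta_n\to\mathbb E\Lambda_{b_E}$ a.s. if $b_E\ge1$. These limits are distinct for distinct values of $b_E$. Hence Eve's infinite trajectory determines $b_E$ with probability one.

*Proof:* The case $b_E=0$ follows from part 1 of Theorem 3. Let $b=b_E\ge1$. By (7), we may replace the $p$th summand by $Q_p=-\Gamma_b(0,2^p)/(\sigma2^{p/2})$.

Put $\Omega_k=2\sum_{m\le b}\max_{t\le k}|W_m[t]|$. By Doob's inequality, its $L^2$ norm is at most $4b\sigma\sqrt k$. Setting all increments before time $k$ to zero changes the value of each partition by at most $\Omega_k$. So, for $k\le k'$,
$$|\Gamma_b(0,k)|\le\Omega_k,\qquad|\Gamma_b(0,k')-\Gamma_b(k,k')|\le\Omega_k.$$
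The first bound gives $\mathbb EQ_p^2\le16b^2$. Uniform integrability then gives $\mathbb EQ_p\to\mathbb E\Lambda_b$. Since $\Gamma_b(k,k')$ is independent of $\Gamma_b(0,k)$, the second bound gives
$$|\operatorname{Cov}(Q_p,Q_q)|\le16b^2\,2^{-|p-q|/2}.$$

The average of $Q_1,\dots,Q_n$ therefore has variance $O(1/n)$. By Chebyshev's inequality and the Borel–Cantelli lemma, it converges a.s. to $\mathbb E\Lambda_b$ along $n=l^2$. The remaining indices are covered because $l^{-2}\sum_{l^2<p\le(l+1)^2}|Q_p|$ has second moment $O(l^{-2})$, and so tends to zero a.s.

Finally, a $b\times b$ principal submatrix of a GUE matrix of size $b+1$ is itself GUE. Eigenvalue interlacing is a.s. strict, so $\mathbb E\Lambda_b<\mathbb E\Lambda_{b+1}$. ∎

**Remark 4.** Suppose the network is a known tree and the maximum has a unique holder. Then $b_E$ is Eve's distance to the holder. Colluding nodes identify the holder whenever their distances single out one node, and on a line one end node suffices. They then know the holder's initial value exactly, even if all its neighbors are legitimate. This does not contradict the privacy theorem of [1], which concerns average consensus. It shows that the condition of a legitimate neighbor does not carry over to rule (1).

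## VII. Discussions and Conclusions

We analyzed the maximum consensus rule of [1] under i.i.d. weights and exact arithmetic. Every bridgeless component with more than one node is strictly faster than a single link, so behind bridges only the bridges matter, up to a logarithmic term in the log-error. Their number fixes a GUE limit law and can be read from one node's trajectory. Without bridges, the rate ranges from $\mu+e^{-\Theta(N)}$ on rings to nearly $\beta$ on large complete graphs. Replacing $x$ by $-x$ gives the same results for minimum consensus.

The results have three limitations. First, the constants $c_2$ and $c_4$ in Theorem 1 do not match, so the exact decay exponent for rings remains open. Second, we give no fluctuation law for nodes with $b_i=0$. Third, Theorem 4 is asymptotic. A fixed-point implementation resolves the error for only finitely many steps, and we do not claim exact recovery of $b_E$ in that setting.
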